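# Density of convex intersections: necessary and sufficient conditions on the obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when smooth functions are dense in a convex set defined by a pointwise bound $|w|\le\alpha$ on a bounded Lipschitz domain in $\mathbb R^N$, $N\ge2$. The main result concerns $H_0(\mathrm{div})$ and measurable obstacles $\alpha$ that are bounded and bounded away from zero. If the norm $|\cdot|$ is differentiable off the origin, density holds if and only if every $C^1$ hypersurface patch is a $C^1$-limit of patches along which a precise representative of $\alpha$ converges in measure to the essential lower semicontinuous envelope of $\alpha$. For arbitrary norms we obtain a criterion in terms of weighted perimeters, and we show that the two criteria differ for every non-differentiable norm. Under the same bounds on $\alpha$, the corresponding conditions for curves characterize density for scalar gradient constraints. In $L^p$, $W_0^{1,p}$ and $W^{1,p}$, $1\le p<\infty$, we characterize density for all non-negative measurable obstacles. An application to weighted total variation denoising is included.

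## 1. Introduction

Pointwise bounds on a state, a stress or a dual variable define closed convex subsets $K$ of a function space $X$. When a problem posed on $K$ is regularized or discretized, only the elements of a dense subspace $Y$ remain available, and one needs to know whether

$$\overline{K\cap Y}^{X}=K.\tag{1.1}$$

Hintermüller, Rautenberg and Rösel [1] showed that (1.1) governs the stability of a large class of such perturbations. They studied it for the sets

$$K(X)=\{w\in X:\ |w|\le\alpha\ \text{a.e. in }\Omega\}$$

and asked for a finer characterization of the obstacles $\alpha$ for which it holds [1, §7]. That question is the subject of this paper.

Earlier work provides sufficient conditions and counterexamples. Suppose that $\operatorname{ess\,inf}\alpha>0$. For $\alpha\in C(\bar\Omega)$, density holds in $L^p$, $W_0^{1,p}$ and $H_0(\mathrm{div})$, and for gradient constraints [2]. The paper [1] adds the space $W^{1,p}$, lower semicontinuous (l.s.c.) obstacles in $L^p$, all measurable obstacles in $W^{1,p}$ for $p>N$, and certain Sobolev obstacles for $p\le N$. It also treats elliptic supersolutions and gives a counterexample with $\alpha\in W^{1,N}$. Continuous obstacles with zeros are considered in [3].

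In $H_0(\mathrm{div})$, the problem is tied to the relaxation of weighted total variation, whose dual description goes back to [5,6]. An integral representation is known for weights in $BV$ [7], and [4] derives density statements for continuous and certain l.s.c. weights. Camfield [8] gives sufficient conditions, and counterexamples, for the agreement of the relaxed and the dual weighted variations. Gradient constraints are similarly tied to intrinsic distances; see [9,10]. We know of no earlier geometric characterization of the admissible obstacles in either case.

In §2 we introduce a condition $(A_k)$ on the behaviour of $\alpha$ along $k$-dimensional $C^1$ graphs. It involves no function space, exponent or norm. Our main result, theorem 3.1, applies to every measurable $\alpha$ that is bounded and bounded away from zero. For norms differentiable off the origin, it states that density in $H_0(\mathrm{div})$ is equivalent to $(A_{N-1})$. For arbitrary norms, $(A_{N-1})$ is still sufficient, and a condition on weighted perimeters is necessary and sufficient. Under the same assumptions, §4 shows that $(A_1)$ plays the same role for scalar gradient constraints.

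The proofs use normal traces in the sense of Anzellotti [13] and Reshetnyak's continuity theorem [14]. To obtain graphs from nearly optimal sets, we borrow from the regularity theory of minimal currents the idea of combining a $BV$ estimate for slices with Lipschitz truncation (cf. [15]).

Section 5 treats Lebesgue and Sobolev spaces, with no assumption on $\alpha\ge0$ besides measurability. For $p\le N$ the answer is a Wiener-type criterion. This part rests on established fine potential theory: quasi-everywhere descriptions of convex sets are known [11], and the argument is modelled on the stability theorems in [12, ch. 11]. In §6 we apply the criteria, examine their hypotheses by examples, and show that the density assumption used for Fenchel duality in [1, §6b] is also necessary.

## 2. Setting and auxiliary results

### (a) Two functions associated with the obstacle

Throughout, $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain, $N\ge2$, $1\le p<\infty$, and $\alpha:\Omega\to[0,+\infty]$ is measurable. We write $\mathcal D(\bar\Omega)$ for the restrictions to $\Omega$ of functions in $C_c^\infty(\mathbb R^N)$. The space $W^p(\mathrm{div};\Omega)$ consists of the $L^p$ fields with divergence in $L^p$, and $W_0^p(\mathrm{div};\Omega)$ is the closure of $C_c^\infty(\Omega)^N$ in it. Thus $W_0^2(\mathrm{div};\Omega)=H_0(\mathrm{div};\Omega)$.

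The constraint is given by a norm $|\cdot|$ on $\mathbb R^d$, with $d=N$ for vector fields and gradients. Its dual norm is $|\cdot|_*$, and $|\mu|_*$ is the variation of a vector measure $\mu$ with respect to $|\cdot|_*$. The Euclidean norm is $|\cdot|_2$. We call $|\cdot|$ *smooth* if it is differentiable off the origin or, equivalently, if the unit sphere of $|\cdot|_*$ contains no segment.

In §§3 and 4 we assume that

$$0<a\le\alpha\le b<\infty\quad\text{a.e. in }\Omega.\tag{2.1}$$

For $x\in\bar\Omega$ and $x\in\Omega$, respectively, set

$$\underline\alpha(x):=\lim_{r\downarrow0}\operatorname*{ess\,inf}_{B_r(x)\cap\Omega}\alpha,\qquad \hat\alpha(x):=\limsup_{r\downarrow0}\frac1{\mathcal L^N(B_r)}\int_{B_r(x)}\alpha .$$

The function $\underline\alpha$ is the largest l.s.c. function that is at most $\alpha$ a.e. Hence a continuous $w$ satisfies $|w|\le\alpha$ a.e. if and only if $|w|\le\underline\alpha$ everywhere. The function $\hat\alpha$ is Borel, and $\hat\alpha\ge\underline\alpha$ everywhere in $\Omega$. Under (2.1), $\hat\alpha=\alpha$ a.e.

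We shall use that a non-negative l.s.c. function on an open set is an increasing limit of non-negative $C_c^\infty$ functions.

### (b) Accessibility along graphs

Let $1\le k\le N-1$. A *$k$-patch* is a set which, in suitable Cartesian coordinates, has the form

$$\Gamma=\{(y,g(y)):y\in Q\},\qquad\bar\Gamma\subset\Omega,$$

where $Q\subset\mathbb R^k$ is an open cube and $g\in C^1(\mathbb R^k;\mathbb R^{N-k})$.

**Definition 2.1 (Accessibility).** An obstacle satisfying (2.1) has property $(A_k)$ if, for every $k$-patch, there are maps $g_n\to g$ in $C^1(\bar Q)$ such that

$$\hat\alpha(\cdot,g_n(\cdot))\to\underline\alpha(\cdot,g(\cdot))\quad\text{in measure on }Q.\tag{2.2}$$

If $g_n\to g$ uniformly, the negative part of $\hat\alpha(y,g_n(y))-\underline\alpha(y,g(y))$ tends to zero pointwise and boundedly. Therefore (2.2) follows once

$$\limsup_{n\to\infty}\int_Q\omega(y)\,\hat\alpha(y,g_n(y))\,dy\le\int_Q\omega(y)\,\underline\alpha(y,g(y))\,dy\tag{2.3}$$

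holds for one positive function $\omega\in C(\bar Q)$.

### (c) Three lemmas

The following facts are standard. Proofs are given in appendix A. In the first two, $U\subset\mathbb R^m$ is bounded and open, and $\mu,\mu_n$ are finite $\mathbb R^N$-valued measures on $U$.

**Lemma 2.2.** *If $\beta\ge0$ is bounded and l.s.c., then*

$$\int_U\beta\,d|\mu|_*=\sup\Big\{\int_Uv\cdot d\mu:\ v\in C_c^\infty(U)^N,\ |v|\le\beta\Big\}.$$

*In particular, the left-hand side is l.s.c. under distributional convergence of $\mu$.*

**Lemma 2.3 (Reshetnyak).** *Let $|\cdot|$ be smooth. Suppose that $\mu_n\to\mu$ in distributions and $\limsup_n|\mu_n|_*(U)\le|\mu|_*(U)$. Then, for every $F\in C(\bar U\times\mathbb R^N)$,*

$$\int_UF\Big(x,\frac{d\mu_n}{d|\mu_n|_*}\Big)\,d|\mu_n|_*\to\int_UF\Big(x,\frac{d\mu}{d|\mu|_*}\Big)\,d|\mu|_* .$$

**Lemma 2.4.** *Let $Q\subset\mathbb R^k$ be an open cube and let $H_n\to0$ in the norm of $BV(Q)^m$. Then there are $h_n\to0$ in $C^1(\bar Q)^m$ with $\mathcal L^k(\{h_n\ne H_n\})\to0$.*

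## 3. Density results in $H_0(\mathrm{div})$

### (a) The criterion

A *cylinder* around an $(N-1)$-patch $\Gamma$ is a set

$$Z=\{(y,s):y\in Q,\ |s-g(y)|<\delta\}\quad\text{with }\bar Z\subset\Omega .$$

We put $Z^+=Z\cap\{s>g(y)\}$ and denote by $\nu$ the upward Euclidean unit normal of $\Gamma$.

**Theorem 3.1 (Necessary and sufficient condition).** *Assume (2.1), and let $|\cdot|$ be any norm on $\mathbb R^N$. The following are equivalent.*

(i) *$K(C_c^\infty(\Omega)^N)$ is dense in $K(W_0^p(\mathrm{div};\Omega))$.*

(ii) *For all $w\in K(W_0^p(\mathrm{div};\Omega))$ and $u\in BV(\Omega)\cap L^\infty(\Omega)$,*

$$\int_\Omega u\operatorname{div}w\,dx\le\int_\Omega\underline\alpha\,d|Du|_* .$$

(iii) *For every $(N-1)$-patch $\Gamma$ and every cylinder $Z$ around it, there are sets $E_n\subset Z$ of finite perimeter in $Z$ such that $\chi_{E_n}\to\chi_{Z^+}$ in $L^1(Z)$ and*

$$\limsup_{n\to\infty}\int_Z\hat\alpha\,d|D\chi_{E_n}|_*\le\int_\Gamma\underline\alpha\,|\nu|_*\,d\mathcal H^{N-1}.\tag{3.1}$$

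*Property $(A_{N-1})$ implies these conditions. If $|\cdot|$ is smooth, they are equivalent to $(A_{N-1})$.*

In particular, under (2.1) the density property does not depend on $p$, and it is the same for all smooth norms.

### (b) The closure of the smooth feasible fields

Let $w\in L^\infty(\Omega)^N$, and suppose that its zero extension has divergence in $L^p(\mathbb R^N)$. Split $w$ by a finite partition of unity, translate the boundary pieces into $\Omega$, and mollify. This gives

$$w_n\in C_c^\infty(\Omega)^N,\qquad\sup_n\|w_n\|_\infty<\infty,\qquad w_n\to w\ \text{in }W^p(\mathrm{div};\Omega)\text{ and a.e.}\tag{3.2}$$

So these fields $w$ are exactly the bounded elements of $W_0^p(\mathrm{div};\Omega)$. The $w_n$ need not be feasible.

By the Gauss–Green formula, on each $(N-1)$-patch the functions $w_n\cdot\nu$ converge weakly* in $L^\infty(\Gamma)$ to the normal trace $[w,\nu]_\Gamma$. The trace is determined by

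$$\int_\Gamma\varphi\,[w,\nu]_\Gamma\,d\mathcal H^{N-1}=-\int_{Z^+}\operatorname{div}(\varphi w)\,dx,\qquad\varphi\in C_c^1(Z).\tag{3.3}$$

The normals of two patches agree up to sign a.e. on their intersection. By the weak* convergence, so do the traces.

**Proposition 3.2.** *Assume (2.1). A bounded field $w\in W_0^p(\mathrm{div};\Omega)$ lies in the closure of $K(C_c^\infty(\Omega)^N)$ if and only if, on every $(N-1)$-patch $\Gamma$,*

$$\big|[w,\nu]_\Gamma\big|\le\underline\alpha\,|\nu|_*\qquad\mathcal H^{N-1}\text{-a.e.}\tag{3.4}$$

*Proof.* If $w$ lies in the closure, the sequence in (3.2) can be taken feasible. Then (3.4) passes to the weak* limit.

Conversely, assume (3.4) and take $(w_n)$ as in (3.2). Fix a unit vector $\nu$. On almost every hyperplane orthogonal to $\nu$ we have $w_n\to w$ a.e., so the normal trace there is $w\cdot\nu$. Hence $|w\cdot\nu|\le\underline\alpha|\nu|_*$ a.e. in $\Omega$. Using a countable dense set of directions, we obtain $|w|\le\underline\alpha$ a.e.

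Let $\ell$ be a continuous linear functional on $W_0^p(\mathrm{div};\Omega)$ whose supremum $\sigma$ over $K(C_c^\infty(\Omega)^N)$ is finite. By the Hahn–Banach theorem, it suffices to prove $\ell(w)\le\sigma$. Write

$$\ell(v)=\int_\Omega(f\cdot v-u\operatorname{div}v)\,dx,\qquad f\in L^{p'}(\Omega)^N,\ u\in L^{p'}(\Omega).$$

Since $\alpha\ge a$ and $\sigma<\infty$, the distribution $\mu=f\mathcal L^N+Du$ is a finite measure. Thus $u\in BV(\Omega)$. Let $\nabla u$ be the density of the absolutely continuous part of $Du$, and let $S$ be a Lebesgue-null Borel set carrying the singular part. Lemma 2.2 gives

$$\sigma=\int_\Omega\underline\alpha\,|f+\nabla u|_*\,dx+\int_S\underline\alpha\,d|Du|_* .\tag{3.5}$$

Let $\Sigma_t$ be the reduced boundary of $\{u>t\}$ in $\Omega$, with inner normal $\nu_t$. By the coarea formula [16, Theorem 3.40],

$$\ell(w_n)=\int_\Omega w_n\cdot(f+\nabla u)\,dx+\int_{\mathbb R}\int_{S\cap\Sigma_t}w_n\cdot\nu_t\,d\mathcal H^{N-1}\,dt .$$

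Since $|w|\le\underline\alpha$ a.e., the limit of the first term is at most the first term of (3.5).

For a.e. $t$, the set $\Sigma_t$ has finite measure. Up to a null set, it is a countable disjoint union of Borel subsets of patches, on which $\nu_t=\pm\nu$. By weak* convergence on each patch, the uniform bound on $w_n$ and (3.4),

$$\lim_{n\to\infty}\int_{S\cap\Sigma_t}w_n\cdot\nu_t\,d\mathcal H^{N-1}\le\int_{S\cap\Sigma_t}\underline\alpha\,|\nu_t|_*\,d\mathcal H^{N-1}.$$

The integrals on the left are bounded by $C\mathcal H^{N-1}(\Sigma_t)$, which is integrable in $t$. For a.e. $t$, the normal $\nu_t$ coincides a.e. on $\Sigma_t$ with the polar vector of $Du$. Hence the right-hand side integrates to $\int_S\underline\alpha\,d|Du|_*$. Dominated convergence yields $\ell(w)\le\sigma$. ∎

### (c) Proof of theorem 3.1

*Step 1: (i) implies (ii).* The inequality holds for smooth feasible fields. Its left-hand side is continuous on $W^p(\mathrm{div};\Omega)$.

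*Step 2: (ii) implies (iii).* On $L^1(\Omega)$, define $J(u)=\int_\Omega\alpha|\nabla u|_*\,dx$ for $u\in\mathcal D(\bar\Omega)$, and $J(u)=+\infty$ otherwise. Since $J$ is non-negative and sublinear, its l.s.c. envelope is

$$\bar J(u)=\sup\Big\{\int_\Omega hu\,dx:\ h\in L^\infty(\Omega),\ \int_\Omega hv\,dx\le J(v)\ \ \forall v\in\mathcal D(\bar\Omega)\Big\}.$$

Take such an $h$. As in [4,5], extend the functional $\nabla v\mapsto\int hv$ to $L^1(\Omega)^N$ by the Hahn–Banach theorem. This gives a field $w$ with $|w|\le\alpha$ a.e. and

$$\int_\Omega hv\,dx=-\int_\Omega w\cdot\nabla v\,dx\qquad\forall v\in\mathcal D(\bar\Omega).$$

The zero extension of $w$ has divergence $h\chi_\Omega$, so $w\in K(W_0^p(\mathrm{div};\Omega))$. By (ii), we conclude that $\bar J(u)\le\int_\Omega\underline\alpha\,d|Du|_*$ for bounded $u\in BV(\Omega)$.

Apply this to the characteristic function of $E=\Omega\cap\{s>g(y)\}$. There are $u_n\in\mathcal D(\bar\Omega)$ with

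$$\varepsilon_n:=\|u_n-\chi_E\|_{L^1(\Omega)}^{1/2}\to0,\qquad\limsup_nJ(u_n)\le\int_\Omega\underline\alpha\,d|D\chi_E|_* .$$

In $J$ we may replace $\alpha$ by $\hat\alpha$. By the coarea formula and Sard's theorem, $u_n$ has a regular value $t_n\in(\varepsilon_n,1-\varepsilon_n)$ with

$$\int_\Omega\hat\alpha\,d|D\chi_{\{u_n>t_n\}}|_*\le\frac{J(u_n)}{1-2\varepsilon_n}.$$

Chebyshev's inequality gives $\|\chi_{\{u_n>t_n\}}-\chi_E\|_{L^1}\le\varepsilon_n$. By lemma 2.2 and $\hat\alpha\ge\underline\alpha$,

$$\liminf_n\int_{\Omega\setminus\bar Z}\hat\alpha\,d|D\chi_{\{u_n>t_n\}}|_*\ge\int_{\Omega\setminus\bar Z}\underline\alpha\,d|D\chi_E|_* .$$

Since $|D\chi_E|_*(\partial Z)=0$, subtraction gives (3.1) for

$$E_n=Z\cap\{u_n>t_n\}.\tag{3.6}$$

*Step 3: (iii) implies (i).* Let $w\in K(W_0^p(\mathrm{div};\Omega))$. Fix a patch, a cylinder and sets $E_n$ as in (iii), and put $\mu_n=D\chi_{E_n}$. Let $\varphi\in C_c^1(Z)$ with $0\le\varphi\le1$.

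The mean values $w^r(x)$ of $w$ over $B_r(x)$ are Lipschitz on $Z$ and converge to $w$ in $W^1(\mathrm{div};Z)$ as $r\downarrow0$. They satisfy $|w^r|\le b$ and $\limsup_{r\downarrow0}|w^r|\le\hat\alpha$ everywhere. Fatou's lemma gives

$$
\begin{aligned}
-\int_{E_n}\operatorname{div}(\varphi w)\,dx&=\lim_{r\downarrow0}\int_Z\varphi\,w^r\cdot d\mu_n\le\int_Z\varphi\,\hat\alpha\,d|\mu_n|_*\\
&\le\int_Z\hat\alpha\,d|\mu_n|_*-\int_Z(1-\varphi)\,\underline\alpha\,d|\mu_n|_* .
\end{aligned}
$$

Let $n\to\infty$. By (3.3), (3.1) and lemma 2.2,

$$\int_\Gamma\varphi\,[w,\nu]_\Gamma\,d\mathcal H^{N-1}\le\int_\Gamma\varphi\,\underline\alpha\,|\nu|_*\,d\mathcal H^{N-1}.$$

The same holds for $-w$. This proves (3.4) on $\Gamma$, and proposition 3.2 gives (i).

*Step 4: $(A_{N-1})$ implies (iii).* Take $E_n=Z\cap\{s>g_n(y)\}$. For large $n$, the integral on the left of (3.1) equals

$$\int_Q\hat\alpha(y,g_n(y))\,|(-\nabla g_n(y),1)|_*\,dy .$$

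By dominated convergence, it tends to the right-hand side of (3.1).

*Step 5: for a smooth norm, (ii) implies $(A_{N-1})$.* We use the sets (3.6). Their boundaries in $Z$ are the smooth hypersurfaces $\Sigma_n=Z\cap\{u_n=t_n\}$. Write the inner unit normal as $\nu_n=(\nu_n',\nu_n'')\in\mathbb R^{N-1}\times\mathbb R$. Put $\mu_n=D\chi_{E_n}$ and $\mu=D\chi_{Z^+}$ on $Z$.

By (3.1) and lemma 2.2,

$$a\limsup_n|\mu_n|_*(Z)\le\limsup_n\int_Z\hat\alpha\,d|\mu_n|_*-\liminf_n\int_Z(\underline\alpha-a)\,d|\mu_n|_*\le a\,|\mu|_*(Z).$$

Lemma 2.3 therefore applies and yields

$$\int_{\Sigma_n}|\nu_n''|\,d\mathcal H^{N-1}\to\mathcal L^{N-1}(Q),\qquad\eta_n:=\int_{\Sigma_n}|\nu_n'+\nu_n''\nabla g|_2\,d\mathcal H^{N-1}\to0 .\tag{3.7}$$

For $y\in Q$ define

$$H_n(y)=\int_{-\delta}^{\delta}(\chi_{Z^+}-\chi_{E_n})(y,g(y)+s)\,ds,\qquad e_n(y)=\int_{-\delta}^{\delta}|\chi_{Z^+}-\chi_{E_n}|(y,g(y)+s)\,ds .$$

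Then $|H_n|\le e_n\to0$ in $L^1(Q)$.

We first show that $H_n\to0$ in $BV(Q)$. Let $\psi\in C_c^1(Q)^{N-1}$ with $|\psi|_2\le1$, and let $\theta\in C_c^1(-\delta,\delta)$ with $0\le\theta\le1$. The continuous field

$$\theta(s-g(y))\,\big(\psi(y),\ \psi(y)\cdot\nabla g(y)\big)$$

has compact support in $Z$ and distributional divergence $\theta(s-g(y))\operatorname{div}\psi(y)$. The Gauss–Green formula, valid for this field by mollification, gives

$$\Big|\int_{E_n}\theta(s-g(y))\operatorname{div}\psi(y)\,dy\,ds\Big|\le\eta_n .$$

Letting $\theta\uparrow1$, we obtain $|\int_QH_n\operatorname{div}\psi\,dy|\le\eta_n$, which proves the claim.

Next we show that the graph of $g+H_n$ lies mostly in $\Sigma_n$. Let $m_n(y)$ be the number of points of $\Sigma_n$ above $y$. By the area formula and (3.7), $\int_Q(m_n-1)\,dy\to0$. If $m_n(y)=0$, then $\chi_{E_n}$ is constant on the vertical segment above $y$, so $e_n(y)=\delta$. Thus the measure of $\{m_n=0\}$ tends to zero, and consequently so does that of $\{m_n\ne1\}$.

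Suppose that $m_n(y)=1$ and $e_n(y)<\delta$, and let $(y,g(y)+\tau)$ be the point of $\Sigma_n$ above $y$. On the vertical segment, $\chi_{E_n}$ is constant on either side of this point. It must be $0$ below and $1$ above, because each of the other three possibilities gives $e_n(y)\ge\delta$. Hence $H_n(y)=\tau$.

Now take $h_n$ from lemma 2.4 and set $g_n=g+h_n$. Then $g_n\to g$ in $C^1(\bar Q)$, and

$$G_n=\{y\in Q:(y,g_n(y))\in\Sigma_n\}\quad\text{satisfies}\quad\mathcal L^{N-1}(Q\setminus G_n)\to0 .$$

The gradient of $y\mapsto u_n(y,g_n(y))$ vanishes a.e. on $G_n$, so $\nu_n$ is parallel to $(-\nabla g_n,1)$ there. It follows that

$$\int_{G_n}\hat\alpha(y,g_n(y))\,|(-\nabla g_n(y),1)|_*\,dy\le\int_Z\hat\alpha\,d|\mu_n|_* .$$

Since $\hat\alpha\le b$, inequality (3.1) gives (2.3) with $\omega=|(-\nabla g,1)|_*$. This proves $(A_{N-1})$. ∎

## 4. Density results for gradient constraints

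For a space $X$ of scalar functions, let

$$K_\nabla(X)=\{u\in X:|\nabla u|\le\alpha\text{ a.e. in }\Omega\}.$$

For a Lipschitz curve $\gamma$ and a Borel weight $\beta\ge0$, put $L_\beta(\gamma)=\int\beta(\gamma)|\dot\gamma|_*\,dt$. If $\beta$ is l.s.c., then $L_\beta$ is l.s.c. under uniform convergence of curves. We parametrize a $1$-patch by $\gamma(t)=(t,g(t))$, $t\in\bar Q$.

**Theorem 4.1.** *Assume (2.1), and let $|\cdot|$ be any norm on $\mathbb R^N$. The following are equivalent.*

(i) *$K_\nabla(C_c^\infty(\Omega))$ is dense in $K_\nabla(W_0^{1,p}(\Omega))$.*

(ii) *Every $1$-patch $\gamma$ is a uniform limit of Lipschitz curves $\gamma_n:\bar Q\to\Omega$ with $\limsup_nL_{\hat\alpha}(\gamma_n)\le L_{\underline\alpha}(\gamma)$.*

*Property $(A_1)$ implies these conditions. If $|\cdot|$ is smooth, they are equivalent to $(A_1)$.*

*Proof.* Property $(A_1)$ gives (ii) with $\gamma_n(t)=(t,g_n(t))$.

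*Step 1: (ii) implies (i).* Let $u\in K_\nabla(W_0^{1,p}(\Omega))$. Its zero extension is Lipschitz. The truncations $T_\varepsilon u=\operatorname{sign}(u)(|u|-\varepsilon)^+$ are feasible and converge to $u$, so we may assume that $u$ has compact support in $\Omega$.

The mean values $u^r$ of $u$ over balls of radius $r$ are $C^1$, with $|\nabla u^r|\le b$ and $\limsup_{r\downarrow0}|\nabla u^r|\le\hat\alpha$ in $\Omega$. Hence the increment of $u$ along a Lipschitz curve in $\Omega$ is bounded in modulus by the $L_{\hat\alpha}$-length of the curve. By (ii), the increment along a $1$-patch is bounded by its $L_{\underline\alpha}$-length.

Let $\beta=\underline\alpha$ in $\Omega$ and $\beta=a$ elsewhere. This function is l.s.c. on $\mathbb R^N$. Subarcs of patches are patches, so

$$|(u\circ\gamma)'|\le\beta(\gamma)\,|\dot\gamma|_*\quad\text{a.e.}\tag{4.1}$$

for every $1$-patch. A $C^1$ curve is a reparametrized patch near each $t$ with $\gamma(t)\in\Omega$ and $\dot\gamma(t)\ne0$. At all other $t$, the left-hand side of (4.1) vanishes. So (4.1) holds for all $C^1$ curves in $\mathbb R^N$. It then holds for all Lipschitz curves, since these agree with $C^1$ curves outside sets of arbitrarily small measure.

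We now use an approximation familiar from the theory of upper gradients (cf. [21]). Choose Lipschitz functions $\beta_j$ with $a\le\beta_j\uparrow\beta$, and set

$$u_j(x)=\inf\{u(\gamma(0))+L_{\beta_j}(\gamma):\ \gamma:[0,1]\to\mathbb R^N\text{ Lipschitz},\ \gamma(1)=x\}.$$

Then $u_j\le u_{j+1}\le u$, and $u_j$ is Lipschitz with $|\nabla u_j|\le\beta_j$ a.e.

Fix $x$ and take curves of constant speed that are optimal for $u_j(x)$ up to $1/j$. Their lengths are bounded, so a subsequence converges uniformly to a Lipschitz curve $\gamma$ ending at $x$. For each $i$ we get $\lim_ju_j(x)\ge u(\gamma(0))+L_{\beta_i}(\gamma)$. Letting $i\to\infty$ and using (4.1), we find $\lim_ju_j(x)\ge u(x)$.

By Dini's theorem, $\varepsilon_j=\|u-u_j\|_{C(\bar\Omega)}\to0$. On $\Omega$, the functions $v_j=T_{\varepsilon_j}u_j$ vanish outside $\operatorname{supp}u$, satisfy $|\nabla v_j|\le\beta_j$, and converge to $u$ weakly in $W^{1,p}(\Omega)$. Mollifying $v_j$ at a small scale $r$ and dividing by $1+r\operatorname{Lip}(\beta_j)/a$ gives an element of $K_\nabla(C_c^\infty(\Omega))$. So $v_j$ lies in the closure of this set. The closure is convex, hence weakly closed, and therefore contains $u$.

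*Step 2: (i) implies (ii).* Let $\hat d(x,x')$ be the infimum of $L_{\hat\alpha}$ over Lipschitz curves in $\Omega$ joining $x$ to $x'$. Then $\hat d(x,x')\ge a|x-x'|_*$. Comparison with segments, in a countable dense set of directions, shows that the locally Lipschitz function $\hat d(x,\cdot)$ satisfies $|\nabla\hat d(x,\cdot)|\le\alpha$ a.e.

Given a $1$-patch $\gamma$, there is therefore $\rho>0$ such that $(\rho-\hat d(x,\cdot))^+\in K_\nabla(W_0^{1,p}(\Omega))$ for all $x$ on $\gamma$. By (i) and the uniform Lipschitz bound, this function is a uniform limit of smooth functions $v$ with $|\nabla v|\le\underline\alpha$. Consequently,

$$\min\{\rho,\hat d(\gamma(s),\gamma(t))\}\le L_{\underline\alpha}(\gamma|_{[s,t]})\qquad(s<t).$$

Divide $\bar Q$ into $n$ equal intervals $I$, with $n$ so large that $L_{\underline\alpha}(\gamma|_I)<\rho$. Replace each arc $\gamma|_I$ by a curve with the same endpoints and $L_{\hat\alpha}$-length at most $L_{\underline\alpha}(\gamma|_I)+n^{-2}$. The new arcs have length $O(1/n)$. The resulting curves $\gamma_n$ satisfy (ii) and have the same endpoints as $\gamma$.

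*Step 3: for a smooth norm, (i) implies $(A_1)$.* Write the curves from step 2 as $\gamma_n=(y_n,z_n)\in\mathbb R\times\mathbb R^{N-1}$. The lower semicontinuity of $L_{\underline\alpha-a}$ gives

$$\limsup_n\int_Q|\dot\gamma_n|_*\,dt\le\int_Q|\dot\gamma|_*\,dt .$$

Lemma 2.3, applied to the measures $\dot\gamma_n\,dt$, yields $\int_Q|\dot z_n-g'(t)\dot y_n|_2\,dt\to0$. Moreover, $y_n(t)\to t$ uniformly and $\int_Q|\dot y_n|\,dt$ is bounded. Hence $\zeta_n=z_n-g(y_n)$ tends to zero uniformly and in $W^{1,1}(Q)$.

For $y\in Q$, let $\tau_n(y)$ be the first time at which $y_n$ takes the value $y$. The function $\tau_n$ is increasing, so $H_n=\zeta_n\circ\tau_n\to0$ in $BV(Q)^{N-1}$. Also,

$$(y,g(y)+H_n(y))=\gamma_n(\tau_n(y)).$$

Lemma 2.4 provides $g_n\to g$ in $C^1(\bar Q)$ and sets $G_n$ with $\mathcal L^1(Q\setminus G_n)\to0$ over which the graph of $g_n$ lies in the image of $\gamma_n$. Let $\mathcal H^1_*$ be the one-dimensional Hausdorff measure of the norm $|\cdot|_*$. The area formula gives

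$$\int_{G_n}\hat\alpha(y,g_n(y))\,|(1,g_n'(y))|_*\,dy\le\int_{\gamma_n(\bar Q)}\hat\alpha\,d\mathcal H_*^1\le L_{\hat\alpha}(\gamma_n).$$

This implies (2.3) with $\omega=|(1,g')|_*$. ∎

## 5. Density results in Lebesgue and Sobolev spaces

In this section, $\alpha:\Omega\to[0,+\infty]$ is any measurable function.

### (a) Regular points

For $1\le p\le N$, let $\operatorname{Cap}_p$ be the $W^{1,p}(\mathbb R^N)$-capacity. The abbreviation q.e. means outside a set of capacity zero. A set $A$ is *thick* at $x$ if

$$\int_0^1\Big(\frac{\operatorname{Cap}_p(A\cap B_r(x))}{r^{N-p}}\Big)^{1/(p-1)}\frac{dr}r=\infty\quad(p>1),\qquad\limsup_{r\downarrow0}\frac{\operatorname{Cap}_1(A\cap B_r(x))}{r^{N-1}}>0\quad(p=1),$$

and *thin* at $x$ otherwise. We use three known facts. See [12, ch. 6] for $p>1$, and [17, §4.8], [18] and [19, Theorem 6.14] for $p=1$.

**(P1)** Every $u\in W^{1,p}(\mathbb R^N)$ has Lebesgue points q.e. The resulting representative $\tilde u$ is quasi-continuous, and $\operatorname{Cap}_p(\{|\tilde u|\ge\lambda\})\le C\lambda^{-p}\|u\|_{W^{1,p}}^p$. In particular, norm convergence implies q.e. convergence of a subsequence.

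**(P2)** For q.e. $x$, the set $\{|\tilde u-\tilde u(x)|\ge\varepsilon\}$ is thin at $x$ for every $\varepsilon>0$.

**(P3)** For every set $A$ and $\varepsilon>0$, there is an open set $G$ that contains all points at which $A$ is thin and satisfies $\operatorname{Cap}_p(G\cap A)<\varepsilon$.

Let $D_t$ be the set of points at which $\{x\in\Omega:\alpha(x)<t\}$ has Lebesgue density one. We call $x\in\bar\Omega$ *$p$-regular* if $D_t$ is thick at $x$ for every real $t>\underline\alpha(x)$.

**Theorem 5.1 (Lebesgue and Sobolev spaces).** *For every norm on $\mathbb R^d$, the following hold.*

(i) *$K(C_c^\infty(\Omega)^d)$ is dense in $K(L^p(\Omega)^d)$ if and only if $\alpha=\underline\alpha$ a.e., that is, if and only if $\alpha$ has an l.s.c. representative.*

(ii) *For $p\le N$, $K(C_c^\infty(\Omega)^d)$ is dense in $K(W_0^{1,p}(\Omega)^d)$ if and only if q.e. point of $\Omega$ is $p$-regular.*

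(iii) *For $p\le N$, $K(\mathcal D(\bar\Omega)^d)$ is dense in $K(W^{1,p}(\Omega)^d)$ if and only if q.e. point of $\bar\Omega$ is $p$-regular.*

(iv) *For $p>N$, the density statements in (ii) and (iii) always hold.*

When $\operatorname{ess\,inf}\alpha>0$, part (iv) and the sufficiency in (i) are [1, Theorems 4.2 and 4.4, Corollary 4.3].

### (b) Proof of the criterion

**Lemma 5.2.** *Let $\beta:\mathbb R^N\to[0,+\infty]$ be l.s.c. Let $w\in W^{1,p}(\mathbb R^N)^d$ have compact support and satisfy $|\tilde w|\le\beta$ q.e. (everywhere, if $p>N$). Then $w$ is a $W^{1,p}$-limit of functions $v\in C_c^\infty(\{\beta>0\})^d$ with $|v|\le\beta$.*

*Proof.* By radial truncation, we may assume that $w$ is bounded. Fix $\delta\in(0,1)$ and choose $\beta_j\in C_c^\infty(\mathbb R^N)$ with $0\le\beta_j\uparrow\beta$.

Let $O$ be an open set of small capacity on whose complement $\tilde w$ is continuous and $|\tilde w|\le\beta$. Take $\zeta$ of small $W^{1,p}$-norm with $0\le\zeta\le1$ and $\zeta=1$ on $O$. For $p>N$, take $O=\emptyset$ and $\zeta=0$.

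The compact sets $\{x\notin O:|\tilde w(x)|\ge\beta_j(x)+\delta^2/2\}$ decrease to the empty set, so one of them is empty. Thus $|(1-\zeta)w|\le\beta_j+\delta^2/2$ a.e. for some $j$. Also, $\zeta w\to0$ in $W^{1,p}$ as $\|\zeta\|_{W^{1,p}}\to0$. After mollification, we find that $w$ is a limit of functions $v\in C_c^\infty(\mathbb R^N)^d$ with $|v|\le\beta+\delta^2$.

Let $\theta:\mathbb R^d\to[0,1]$ be smooth, with $\theta=0$ on $\{|z|\le1\}$ and $\theta=1$ on $\{|z|\ge2\}$. Put $S_\delta(z)=(1-\delta)\theta(z/\delta)z$. The function $S_\delta(v)$ is supported in the compact set $\{|v|\ge\delta\}$, on which

$$\beta\ge|v|-\delta^2\ge(1-\delta)|v|>0 .$$

So $S_\delta(v)$ has the required properties.

The maps $S_\delta$ are smooth, with derivatives bounded uniformly in $\delta$. Hence $S_\delta(v)\to S_\delta(w)$ as $v\to w$. Finally, $S_\delta(w)\to w$ as $\delta\downarrow0$, because $\nabla w=0$ a.e. on $\{w=0\}$. ∎

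*Proof of theorem 5.1.* Fix $e\in\mathbb R^d$ with $|e|=1$.

For (i), suppose that $\alpha=\underline\alpha$ a.e., and choose $\beta_j\in C_c^\infty(\Omega)$ with $0\le\beta_j\uparrow\underline\alpha$. The radial truncations of a feasible $w$ at level $\beta_j$ converge to $w$ in $L^p$. Each has the form $\beta_j\xi$ with $|\xi|\le1$, and it suffices to mollify $\xi$.

Conversely, suppose that $A=\{\underline\alpha<t<\alpha\}$ has positive measure for some $t$. Then $t\chi_Ae$ is feasible, but it is not a limit of functions bounded by $\underline\alpha$.

For (ii)–(iv), we treat the two boundary conditions together.

- For $W_0^{1,p}$, put $\Omega'=\Omega$, and extend both the functions and $\underline\alpha|_\Omega$ by zero.
- For $W^{1,p}$, put $\Omega'=\bar\Omega$. Extend the functions by a bounded linear extension operator with compact supports, and extend $\underline\alpha$ by $+\infty$.

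In the second case, Lebesgue values on $\bar\Omega$ depend only on the restriction to $\Omega$, since $\Omega$ has positive lower density at each boundary point. In both cases the extension of $\underline\alpha$ is l.s.c. Lemma 5.2 now gives (iv). For $p\le N$, lemma 5.2 and (P1) show that the closure of the smooth feasible functions is

$$\{w:\ |\tilde w|\le\underline\alpha\ \text{q.e. on }\Omega'\}.\tag{5.1}$$

Suppose that q.e. point of $\Omega'$ is $p$-regular, and let $w$ be feasible. Then $|\tilde w|\le t$ at every Lebesgue point of $w$ in $D_t$. Let $x$ be a $p$-regular Lebesgue point at which (P2) holds for $|w|$. If $|\tilde w(x)|>t>\underline\alpha(x)$ for some $t$, then $D_t$ is thin at $x$, a contradiction. Hence $w$ belongs to (5.1).

Suppose instead that the irregular points of $\Omega'$ have positive capacity. By countable subadditivity, there are rationals $0<s<t$ such that

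$$A=\{x\in\Omega':\ \underline\alpha(x)<s,\ D_t\text{ is thin at }x\}$$

has positive capacity. By (P3) and (P1), there are an open set $G\supset A$ and a function $\zeta\in W^{1,p}(\mathbb R^N)$ with

$$0\le\zeta\le1,\qquad\zeta=1\text{ a.e. on }G\cap D_t,\qquad\operatorname{Cap}_p(\{\tilde\zeta\ge1-s/t\})<\operatorname{Cap}_p(A).$$

If $\Omega'=\Omega$, replace $G$ by $G\cap\Omega$. For some compact $C\subset G$, the set $A'=A\cap C\cap\{\tilde\zeta<1-s/t\}$ has positive capacity. Take $\varphi\in C_c^\infty(G)$ with $0\le\varphi\le1$ and $\varphi=1$ on $C$, and put

$$w=t\,\varphi\,(1-\zeta)\,e .$$

Then $|w|\le t$, and $w=0$ a.e. on $\{\alpha<t\}$, so $w$ is feasible. However, $|\tilde w|>s>\underline\alpha$ q.e. on $A'$. Thus $w$ does not belong to (5.1). ∎

## 6. Examples and applications

### (a) Piecewise continuous obstacles and supersolutions

**Corollary 6.1.** *Assume (2.1). Suppose that each $x\in\bar\Omega$ is the vertex of a non-empty open cone $C_x$ such that $C_x\cap B_r(x)\subset\Omega$ for small $r$ and*

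$$\lim_{r\downarrow0}\ \operatorname*{ess\,sup}_{C_x\cap B_r(x)}\alpha=\underline\alpha(x).$$

*Then, for every norm and every $p$, density holds in $W_0^p(\mathrm{div})$, $W_0^{1,p}$ and $W^{1,p}$, and for scalar gradient constraints.*

*Proof.* For $t>\underline\alpha(x)$, the set $D_t$ contains a truncated cone at $x$. So every point is $p$-regular for $p\le N$.

It remains to verify $(A_k)$. The Borel sets

$$M_v=\{x\in\Omega:\hat\alpha(x+v/n)\to\underline\alpha(x)\},\qquad v\in\mathbb Q^N,$$

cover $\Omega$. Let $\gamma(y)=(y,g(y))$ parametrize a $k$-patch, and let $\varepsilon>0$. Choose finitely many disjoint compact sets $P_i\subset Q\cap\gamma^{-1}(M_{v_i})$ that cover $Q$ up to measure $\varepsilon$. Take $V=(V',V'')\in C_c^\infty(Q;\mathbb R^k\times\mathbb R^{N-k})$ with $V=v_i$ on $P_i$.

For large $n$, the map $\Phi_n=\mathrm{id}+V'/n$ is a diffeomorphism of $\bar Q$. Then $\gamma+V/n$ parametrizes the graph of $g_n=(g+V''/n)\circ\Phi_n^{-1}$, and $g_n\to g$ in $C^1(\bar Q)$. A change of variables gives (2.3) with $\omega=1$, up to an error $b\varepsilon$. A diagonal sequence completes the proof. ∎

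This covers the piecewise continuous obstacles on Lipschitz partitions of [1, (4.8)], for which [1] obtains density in $L^p$.

**Remark 6.2 (Supersolutions).** Let $\alpha\ge0$ be a weak supersolution of a uniformly elliptic divergence-form operator with bounded measurable coefficients. Apply the weak Harnack inequality [20, Theorem 8.18] to $\alpha-\operatorname{ess\,inf}_{B_{4r}(x)}\alpha$. It shows that every $x\in\Omega$ with $\underline\alpha(x)<\infty$ is a Lebesgue point of $\alpha$ with value $\underline\alpha(x)$. A set of density one at $x$ is thick at $x$, so every point of $\Omega$ is $p$-regular. Hence $K(C_c^\infty(\Omega)^d)$ is dense in $K(W_0^{1,p}(\Omega)^d)$ for every norm and every $p$. In contrast to [1, Theorem 4.8], no smoothness of the coefficients is needed.

### (b) Counterexamples

**Example 6.3 (Lower semicontinuity is not sufficient).** Let $S\subset\Omega$ be a non-empty compact null set. Choose distinct points $x_j\in\Omega\setminus S$ whose set of accumulation points is $S$. Take disjoint closed balls $B_j\subset\Omega$ centred at $x_j$, with radii $r_j\le2^{-j-1}\operatorname{dist}(x_j,S)$. Points have zero $N$-capacity, so there are smooth functions $\phi_j$ supported in $B_j$ with

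$$0\le\phi_j\le1=\phi_j(x_j),\qquad\|\phi_j\|_{W^{1,N}}\le2^{-j}.$$

Put $\alpha=2-\sum_j\phi_j$. This obstacle lies in $W^{1,N}(\Omega)$, is smooth off $S$, and equals $\underline\alpha$ a.e. The union of the balls has density zero on $S$. Thus $\underline\alpha=1$ on $S$, while $\alpha$ has Lebesgue value $2$ there.

For $p\le N$, density in $W_0^{1,p}$ holds if and only if $\operatorname{Cap}_p(S)=0$. Indeed, all points of $\Omega\setminus S$ are regular. If $\operatorname{Cap}_p(S)>0$, then a cut-off of $\alpha e$ is feasible and lies outside (5.1).

Property $(A_k)$ holds if and only if $\mathcal H^k(S\cap\Gamma)=0$ for every $k$-patch $\Gamma$. For sufficiency, take $g_n=g$. Conversely, let $P=\{y\in Q:(y,g(y))\in S\}$ have positive measure, and let $g_n\to g$ uniformly. Over $P$, the graph of $g_n$ meets only balls with $j\ge j_n$, where $j_n\to\infty$. Their projections have total measure at most $\sum_{j\ge j_n}(2r_j)^k\to0$. So $\hat\alpha(\cdot,g_n)\to2$ in measure on $P$, and (2.2) fails.

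For the Euclidean norm we obtain the following picture. Density in $L^2$ holds in every row.

| $S$ | $H_0^1$ | $H_0(\mathrm{div})$ | gradient constraint |
|---|---|---|---|
| flat $(N-1)$-disc | fails | fails | fails |
| four-corner Cantor set, $N=2$ | fails | holds | holds |
| segment, $N=3$ | holds | holds | fails |

**Example 6.4 (Lower semicontinuity is not necessary).** Let $U$ be an open set with $\mathcal L^N(U)<\mathcal L^N(\Omega)$ that contains the zero sets of all non-zero polynomials with rational coefficients. Put $\alpha=2-\chi_U$. Then $\underline\alpha\equiv1$, so $\alpha$ has no l.s.c. representative.

Approximate $s-g(y)$ in $C^1(\bar\Omega)$ by such polynomials. By the implicit function theorem, every $(N-1)$-patch is a $C^1$-limit of patches contained in $U$. Hence $(A_{N-1})$ holds, and so does density in $H_0(\mathrm{div})$.

The next result shows that smoothness of the norm is exactly what the last assertion of theorem 3.1 requires. It applies to $|\cdot|_\infty$, the norm used in [1, §6b].

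**Proposition 6.5 (Dependence on the norm).** *If $|\cdot|$ is not smooth, there is an obstacle with $1\le\alpha\le2$ for which density in $W_0^p(\mathrm{div};\Omega)$ holds with respect to $|\cdot|$, although $(A_{N-1})$ fails. For this obstacle, density fails with respect to every smooth norm.*

*Proof.* The dual unit sphere contains a segment. We may therefore choose Cartesian coordinates $(y,s)$ with $0\in\Omega$ such that $t\mapsto|e_N+te_1|_*$ is affine on $[-\kappa,\kappa]$ for some $\kappa\in(0,1]$. For $j\ge1$ put

$$g_j(y)=4^{-j}+\kappa\operatorname{dist}(y_1,8^{-j}\mathbb Z),\qquad\varepsilon_j=\kappa\,8^{-j}/16,\qquad T_j=\{|s-g_j(y)|<\varepsilon_j\}.$$

The sets $T_j$ are disjoint, and their union has density zero on $\Pi=\{s=0\}$. Define $\alpha=1+|s-g_j(y)|/\varepsilon_j$ on $T_j$, and $\alpha=2$ elsewhere. Then $\alpha$ is continuous off $\Pi$, $\hat\alpha=\alpha$ everywhere, and $\underline\alpha=1$ on $\Pi$.

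On a patch that misses $\Pi$, (3.1) holds with $E_n=Z^+$. On a patch contained in $\Pi$, it holds with $E_n=Z\cap\{s>g_n(y)\}$. Indeed, $\hat\alpha=1$ on the graph of $g_n$, and $\partial_1g_n\to0$ weakly*, so

$$\int_Q|e_N-\partial_1g_n\,e_1|_*\,dy\to|e_N|_*\,\mathcal L^{N-1}(Q).$$

By step 3 of §3c, every feasible field satisfies (3.4) on both kinds of patches. Countably many of them cover any given patch. By the locality of traces, (3.4) holds on all patches, and proposition 3.2 gives density.

To see that $(A_{N-1})$ fails, take $g=0$ on $Q=(0,8^{-m})^{N-1}$ with $m$ large. Let $h\in C^1(\bar Q)$ satisfy $|\nabla h|_2\le\kappa/2$ and $|h|<4^{-m}/2$. Its graph meets only sets $T_j$ with $j>m$.

Fix all coordinates of $y$ except $y_1$. Let $I\subset(0,8^{-m})$ be a maximal open interval on which $g_j$ is affine. Its length is $8^{-j}/2$. On $I$ we have $|\partial_1(h-g_j)|\ge\kappa/2$. So the graph of $h$ lies in $T_j$ over a subset of $I$ of length at most $4\varepsilon_j/\kappa$, which is half the length of $I$.

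If that subset is non-empty, then $|h-4^{-j}|<8^{-j}\le4^{-j}/2$ throughout $I$. These ranges are disjoint for different $j$, so the intervals in question are pairwise disjoint. Hence $\hat\alpha(y,h(y))=2$ on at least half of $Q$, whereas $\underline\alpha(y,0)=1$. ∎

**Example 6.6 (The upper bound in (2.1) cannot be omitted).** Let $\Omega=(-2,2)^2$, with the Euclidean norm. Let $c$ be the Cantor function, extended by constants, and let $S$ be the Cantor set placed on the line $s=0$. With a standard mollifier $\rho_r$ and a cut-off $\phi\in C_c^\infty(\Omega)$ equal to one near $[0,1]\times\{0\}$, put

$$\psi(y,s)=\phi(y,s)\,(\rho_{|s|}*c)(y),\qquad\rho_0*c:=c .$$

This function is continuous, and it is smooth off $S$. Since $c$ is Hölder continuous with exponent $\sigma=\log2/\log3>1/2$, we have $|\nabla\psi|_2\le C|s|^{\sigma-1}$, so $\psi\in H_0^1(\Omega)$. Thus $w=(-\partial_s\psi,\partial_y\psi)\in H_0(\mathrm{div};\Omega)$.

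The obstacle $\alpha=1+|w|_2+\operatorname{dist}(\cdot,S)^{-1/4}$, with $\alpha=+\infty$ on $S$, is continuous with values in $[1,+\infty]$. Hence $\hat\alpha=\underline\alpha$ everywhere.

On the segment $(0,1)\times\{0\}$, the obstacle is integrable, because $w=0$ there off $S$ and $1/4<1-\sigma$. Any limit of smooth feasible fields therefore has an integrable normal trace on this segment. The field $w$ is feasible, but its normal trace is the singular measure $c'$. So density fails.

### (c) Fenchel duality in image restoration

In [1, §6b], density in $H_0(\mathrm{div})$ serves as a sufficient condition for the predual formulation of weighted total variation denoising. For the weight $\underline\alpha$, it is also necessary.

**Corollary 6.7.** *Assume (2.1). The identity*

$$\min_{u\in BV\cap L^2}\Big\{\tfrac12\|u-f\|_{L^2}^2+\int_\Omega\underline\alpha\,d|Du|_*\Big\}+\min_{w\in K(H_0(\mathrm{div};\Omega))}\tfrac12\|\operatorname{div}w+f\|_{L^2}^2=\tfrac12\|f\|_{L^2}^2$$

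*holds for all $f\in L^2(\Omega)$ if and only if conditions (i)–(iii) of theorem 3.1 hold. For a smooth norm, it thus holds for all $f$ if and only if $\alpha$ has property $(A_{N-1})$.*

*Proof.* Let $C_0$ be the $L^2$-closure of $\operatorname{div}K(C_c^\infty(\Omega)^N)$, and let $C_1=\operatorname{div}K(H_0(\mathrm{div};\Omega))$. Both sets are convex and symmetric, and $C_1$ is closed because $\alpha\le b$.

By lemma 2.2 and $\alpha\ge a$, the support function of $C_0$ equals $\int_\Omega\underline\alpha\,d|Du|_*$ on $BV\cap L^2$ and $+\infty$ elsewhere. The first minimum is therefore $\frac12\|f\|_{L^2}^2-\frac12\operatorname{dist}(f,C_0)^2$. The second is $\frac12\operatorname{dist}(f,C_1)^2$.

So the identity holds for all $f$ exactly when $C_0=C_1$. This equality follows from condition (i) of theorem 3.1 with $p=2$, and it implies condition (ii). ∎

## 7. Conclusion

Smooth feasible functions see only the envelope $\underline\alpha$, and each function space has its own way of detecting that envelope. For obstacles bounded above and away from zero, it is detected along hypersurfaces in $H_0(\mathrm{div})$ and along curves for scalar gradient constraints. For arbitrary non-negative obstacles, it is detected by Lebesgue measure in $L^p$ and by capacity in $W^{1,p}$.

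Theorems 3.1 and 4.1 do not cover unbounded or degenerate obstacles, and example 6.6 shows that unbounded ones require a different criterion in $H_0(\mathrm{div})$. Gradient constraints for vector-valued functions are also not treated here.

## Appendix A. Proofs of the auxiliary lemmas

*Proof of lemma 2.2.* The supremum is clearly at most the integral. Choose $\beta_j\in C_c^\infty(U)$ with $0\le\beta_j\uparrow\beta$, and a Borel field $\xi$ with $|\xi|\le1$ and $\xi\cdot\mu=|\mu|_*$. Approximate $\xi$ in $L^1(|\mu|_*)$ by continuous fields, retract these radially onto the unit ball, and mollify. This gives smooth fields $\xi_i\to\xi$ in $L^1(|\mu|_*)$ with $|\xi_i|\le1$. Test with $\beta_j\xi_i$, and let first $i$ and then $j$ tend to infinity. ∎

*Proof of lemma 2.3.* Let $\lambda_n$ be the image of $|\mu_n|_*$ under $x\mapsto(x,d\mu_n/d|\mu_n|_*)$. It is a measure on the compact set $\bar U\times\{|z|_*=1\}$. Consider a weak* limit of a subsequence, and disintegrate it as $\pi\otimes\lambda_x$ with probability measures $\lambda_x$. Let $m(x)$ be the barycentre of $\lambda_x$. Then $\mu=m\pi$ on $U$, so

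$$|\mu|_*(U)=\int_U|m|_*\,d\pi\le\pi(\bar U)\le|\mu|_*(U).$$

Hence $\pi(\partial U)=0$, and $|m|_*=1$ holds $\pi$-a.e. Since the dual unit sphere contains no segment, $\lambda_x=\delta_{m(x)}$. The limit is therefore the image of $|\mu|_*$ under $x\mapsto(x,d\mu/d|\mu|_*)$, and the whole sequence converges to it. ∎

*Proof of lemma 2.4.* Extend $H_n$ so that $H_n\to0$ in $BV(\mathbb R^k)^m$. Choose $\lambda_n>0$ with $\lambda_n\to0$ and $\|H_n\|_{BV}/\lambda_n\to0$.

By Lipschitz truncation [16, Theorem 5.34], $H_n$ agrees with a $C\lambda_n$-Lipschitz map outside a set of measure at most $C\|H_n\|_{BV}/\lambda_n$. By [17, §6.6.1], that map agrees, outside a set of measure $1/n$, with a $C^1$ map $h_n$ satisfying $\|\nabla h_n\|_\infty\le C'\lambda_n$. Thus $h_n\to0$ in measure on $Q$ and $\nabla h_n\to0$ uniformly. It follows that $h_n\to0$ in $C^1(\bar Q)^m$. ∎
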